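\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\new}{\mathsf{new}}
\newcommand{\open}{\mathsf{open}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\closed}{\mathsf{closed}}
\newcommand{\tb}{\overline{\tau}}

\begin{document}

\title{\LARGE\bf Self-Stabilizing Integer Balancing in Polynomial Time with Memory per Edge Independent of the Network Size, under Bounded Delays and Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the nodes of a strongly connected digraph can choose integer edge weights, each within a prescribed interval, so that incoming and outgoing weight agree at every node. Neighbors communicate in both directions over unreliable links. Rikos and Hadjicostis showed that, under the circulation conditions, anonymous nodes that store little more than their edge weights can do this in finite time, and they left the number of steps open. We show that their algorithms can take exponential time, and we give a deterministic algorithm that takes polynomial time. It uses no identifiers and no bound on the network size. Given a bound on the delays, it stores only a weight, seven bits and a delay timer per incident edge. With $n$ nodes, $m$ edges and upper limits at most $U$, and under the same circulation conditions, it balances the digraph from any initial state within $O(n^2m\log n+m^2\log U)$ rounds, a round being one successful exchange on every edge. Bounded delays and packet drops may occur together; for independent drops we bound the expected time. If the intervals admit integer weights but no balanced ones, the algorithm reaches the least possible total imbalance, also in polynomially many rounds.
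\end{abstract}

\section{INTRODUCTION}

In a networked system, components act on a shared physical structure while talking only to their neighbors. When a commodity moves along one-way connections, that structure is a digraph, and the amount carried by an edge is its weight or flow. The digraph is \emph{balanced} when each node sends out exactly as much as it takes in. Balance expresses conservation in traffic and commodity networks, and it is the condition under which linear consensus dynamics preserve the average \cite{OFM}. If every flow must be an integer between given limits, finding balanced flows is the integer feasible circulation problem \cite{FF}.

Several distributed methods address interval constraints. Real flows are obtained asymptotically in \cite{HD16,HD21}, and integer or commensurable flows in finite time in \cite{RH19,HDR22}. The work closest to ours is that of Rikos and Hadjicostis \cite{RH}, who give one algorithm for bounded delays and another for independent packet drops. They prove that, from a prescribed initialization, both finish in finite time (the second with probability one). Their nodes are anonymous, know nothing about the network size, and store only their flows and a position in a cyclic list of their edges. They list the number of steps as future work.

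Polynomial bounds are known if the memory per edge may grow with the number of nodes $n$. Asynchronous push-relabel \cite{GT} takes $O(n^2)$ time, using properly initialized labels that range up to order $n$. The randomized algorithm in \cite{dV} is faster for polynomially bounded limits, using identifiers and reliable synchronous links. Among \emph{self-stabilizing} algorithms, which must work from any initial state, the maximum flow algorithm in \cite{GGP} is proved correct for acyclic networks. The general method of \cite{BV} needs memory that grows with the network, and the constant-memory method of \cite{IL} relies on randomized leader election. Recent constant-memory results concern breadth-first search from a distinguished root \cite{BPT} and local problems such as maximal matching \cite{BEL}. Deterministic anonymous nodes with finite memory per edge were studied in \cite{HOT} for averaging, without edge capacities.

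In this paper we obtain polynomial time while keeping the memory per edge independent of $n$. We assume a strongly connected digraph with $m$ edges, upper limits at most $U$, two-way communication between neighbors, and a known bound on the delays. Theorem~\ref{main} strengthens the guarantees of \cite{RH} in four ways.
\begin{enumerate}
\item Under the circulation conditions, exact balance is reached in $O(n^2m\log n+m^2\log U)$ rounds of neighbor exchanges. The algorithms of \cite{RH} can need $(3/2)^{n-2}$ iterations even with $U=2$ and perfect links (Proposition~\ref{lower}).
\item The bound holds from any initial contents of the registers and channels.
\item One algorithm handles delays, reordering and drops together. The drops may be independent, or adversarial with bounded bursts.
\item If integer flows exist but none are balanced, the least possible imbalance is reached in polynomially many rounds.
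\end{enumerate}
In the two settings treated in \cite{RH}, no delay bound needs to be known (Remark~\ref{notau}). To our knowledge, this is the first deterministic polynomial-time algorithm for the problem on anonymous networks whose memory per edge is independent of $n$. We do not claim to be faster than \cite{GT,dV}, which use more memory. For bounded degrees and limits, and from a standard initial state, our bound becomes $O(n^2\log n)$.

The algorithm builds on known ideas. Its averaging and swapping moves are those of quantized consensus \cite{KBS}, and local load balancing was applied to flows in \cite{AL}. The swaps are steered by a variant of the link reversal of Gafni and Bertsekas \cite{GB}. Proposition~\ref{gap} adapts the sorted-gap argument of \cite{NOOT} to capacities. Communication uses an alternating bit \cite{BSW} and a dummy vertex on each edge, a device also found in \cite{IL}. What is new is to run link reversal separately within each level of the balances, with arcs that expire after one use, and to show that this forces quick progress from any state.

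Section~\ref{prelim} fixes the model, and Section~\ref{circ} recalls the circulation conditions. Section~\ref{core} gives and analyzes the algorithm in terms of pairwise interactions. Section~\ref{robust} implements it over unreliable links and proves the main theorem. Section~\ref{compare} contains the comparison with \cite{RH}, and Section~\ref{concl} concludes.

\section{NOTATION AND BACKGROUND}\label{prelim}

We write $z^+=\max\{z,0\}$. All constants hidden in $O(\cdot)$ are absolute.

\subsection{Graph-Theoretic Notions}

Let $\mathcal G_d=(\mathcal V,\mathcal E)$ be a strongly connected digraph with nodes $v_1,\dots,v_n$, $n\ge2$, and $m$ edges. It has no loops or repeated edges, so $n\le m\le n^2$. Each edge leads from its \emph{tail} to its \emph{head}. The edges entering and leaving $v_j$ form the sets $\mathcal E_j^-$ and $\mathcal E_j^+$, and $\mathcal D=\max_j(|\mathcal E_j^-|+|\mathcal E_j^+|)$.

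The two ends of an edge can send packets to each other. A node can tell its incident edges apart and knows their directions and limits. It has no identifier, no random bits, and no information about $n$ or $m$.

\subsection{Flow/Weight Balancing}

Edge $e$ has limits $0<l_e\le u_e$, and we assume throughout that $[l_e,u_e]$ contains an integer. Rounding inwards, we take the limits to be integers and set $U=\max_e u_e$. As in \cite{RH}, the tail stores the flow $f_e$ and the head stores a \emph{perceived} flow $f_e^{(p)}$. Both are always \emph{admissible}, that is, integers in $[l_e,u_e]$.

\begin{defn}
The flow balance of $v_j$ is $b_j=\sum_{e\in\mathcal E_j^-}f_e-\sum_{e\in\mathcal E_j^+}f_e$. The perceived balance $b_j^{(p)}$ has $f_e^{(p)}$ in place of $f_e$ in the first sum. The total imbalance is $\varepsilon=\sum_j|b_j|$, and $\varepsilon^*$ is its minimum over admissible flows.
\end{defn}

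\subsection{Modeling Time Delays and Packet Drops}

Time advances in steps $k=0,1,\dots$. A packet sent at step $k$ is either dropped or delivered at one of the steps $k,\dots,k+\tb$. The delays are otherwise arbitrary, so packets may overtake each other. We consider two drop models, whose parameters the nodes need not know.
\begin{enumerate}
\item[(D1)] In each direction of each edge, at most $\kappa$ consecutive packets are dropped.
\item[(D2)] Packets are dropped independently, each with probability at most $q$, where $0<q<1$.
\end{enumerate}
In an \emph{arbitrary initial state}, each register holds any value in its range, and the channels hold any packets, which arrive before step $\tb$.

\subsection{Problem Formulation}

The nodes must reach, and then keep, admissible flows with $f_e^{(p)}=f_e$ on every edge and $b_j=0$ at every node. If no such flows exist, they must reach and maintain $\varepsilon=\varepsilon^*$. The memory used for edge $e$ may depend only on $l_e$, $u_e$ and $\tb$.

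\section{INTEGER CIRCULATION CONDITIONS}\label{circ}

Solvability is characterized by the integer form of Hoffman's theorem.

\begin{theorem}[see \cite{FF}]\label{hoffman}
We have $\varepsilon^*=0$ if and only if, for every $\mathcal S\subset\mathcal V$,
\begin{equation}\label{cond}
\sum_{e\text{ entering }\mathcal S}l_e\ \le\sum_{e\text{ leaving }\mathcal S}u_e .
\end{equation}
\end{theorem}

\section{FINITE-MEMORY INTEGER FLOW BALANCING ALGORITHM}\label{core}

We first describe the algorithm on an auxiliary graph $\mathcal H$, whose \emph{vertices} are the nodes and the edges of $\mathcal G_d$. Each edge $e$ gives two \emph{links}. One goes from the tail of $e$ to the vertex $e$ and carries $f_e$. The other goes from $e$ to its head and carries $f_e^{(p)}$. Both have the interval $[l_e,u_e]$. Thus $\mathcal H$ has $N=n+m\le2m$ vertices and $2m$ links. Nodes and edges alternate along a path, so a simple path has at most $2n$ links.

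The \emph{balance} $\beta_x$ of a vertex is its in-flow minus its out-flow in $\mathcal H$:
\[
\beta_{v_j}=b_j^{(p)},\qquad \beta_e=f_e-f_e^{(p)} .
\]
Its \emph{level} is $\lambda_x=\lfloor\beta_x/2\rfloor$.

For a link $\{x,y\}$ with flow $f$ and interval $[l,u]$, the \emph{residual capacity} $r(x,y)$ is $u-f$ if the link points from $x$ to $y$, and $f-l$ otherwise. To \emph{move} $\alpha\le r(x,y)$ units from $x$ to $y$ is to change this flow so that $\beta_x$ falls by $\alpha$ and $\beta_y$ rises by $\alpha$.

Vertex $x$ keeps a \emph{mark} $s(x,y)\in\{\new,\open,\down,\closed\}$ for each neighbor $y$. Marks equal to $\new$ or $\open$ are called \emph{live}.

\textbf{Initialization.} None is required. The marks and the admissible flows may be arbitrary.

\textbf{Iteration.} Links are activated one at a time, in any order. An activation has three parts, stated formally in Algorithm~\ref{alg1}.

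\noindent\emph{A. Updating Marks.} A residual direction towards a lower level is marked $\down$. A live mark on a residual direction within a level is kept, unless the neighbor has just renewed its own marks.

\noindent\emph{B. Changing the Flow.} Balances that differ by at least two are averaged as far as the interval allows. Within a level, a vertex with odd balance tries each open mark once to pass on its extra unit.

\noindent\emph{C. Firing.} A vertex that has only closed marks renews all of them.

\begin{algorithm}
\caption{Activation of Link $\{x,y\}$}\label{alg1}
1) For $(x,y)$ and, symmetrically, for $(y,x)$, using the old marks in both cases, set $s(x,y)$ to
\begin{itemize}
\item $\down$, if $r(x,y)>0$ and $\lambda_y<\lambda_x$;
\item $\open$, if $r(x,y)>0$, $\lambda_y=\lambda_x$, $s(x,y)$ is live, and $s(y,x)\ne\new$;
\item $\closed$, otherwise.
\end{itemize}
2) Name the ends so that $g=\beta_x-\beta_y\ge0$.
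\begin{itemize}
\item If $g\ge2$, move $\min\{r(x,y),\lfloor g/2\rfloor\}$ units from $x$ to $y$.
\item If $g=1$ and $s(x,y)=\open$, move one unit from $x$ to $y$.
\end{itemize}
Then each end whose balance was odd before this step, and whose mark on this link is $\open$, sets that mark to $\closed$.

3) Each end all of whose marks are $\closed$ \emph{fires}: it sets all its marks to $\new$.
\end{algorithm}

A move of a positive amount with $g\ge2$ is an \emph{averaging move}, and a move with $g=1$ is a \emph{swap}. A swap goes from an odd balance to an even balance of the same level, so it changes no level.

We divide the execution into consecutive \emph{rounds}, which are finite segments in which every link is activated at least once. Time $t$ is the end of round $t$. An interval $[a,b]$ includes all configurations from time $a$ to time $b$.

\subsection{Proof of Algorithm Completion}

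We first show that averaging quickly reduces the spread of the balances to $O(n)$. We then show that the marks do not allow a long wait between averaging moves. Define
\begin{gather*}
\Phi=\sum_x\beta_x^2,\qquad h=\max_x\beta_x-\min_x\beta_x,\\
M(\theta)=\sum_x(\beta_x-\theta)^+,\qquad Z=M(0),
\end{gather*}
and let $Z^*$ be the minimum of $Z$ over admissible flows on $\mathcal H$. For a vertex set $S$, let $\beta(S)=\sum_{x\in S}\beta_x$, and let $r(S)$ be the sum of $r(x,y)$ over links with $x\in S$, $y\notin S$.

\begin{prop}\label{basic}
During any execution of Algorithm~\ref{alg1}:
\begin{enumerate}
\item $\sum_x\beta_x=0$, $Z\le2mU$ and $\Phi\le16m^2U^2$.
\item $\varepsilon\le2Z$ and $\varepsilon^*=2Z^*$.
\item $r(S)\ge\beta(S)-Z^*$ for every vertex set $S$.
\item None of $h$, $\Phi$ and $M(\theta)$ ever increases. An averaging move of $\alpha$ units across a difference $g$ lowers $\Phi$ by at least $\max\{g,2\alpha\}\ge2$.
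\end{enumerate}
\end{prop}

\begin{proof}
1) Each link contributes to two balances with opposite signs. Hence $\sum_x\beta_x=0$ and $\sum_x|\beta_x|=2Z$. Moreover, $Z$ is at most the sum of the $2m$ link flows, and $\Phi\le(2Z)^2$.

2) Since $b_j=\beta_{v_j}+\sum_{e\in\mathcal E_j^-}\beta_e$, we have $\varepsilon\le2Z$, with equality when $f^{(p)}=f$. Taking minima gives $\varepsilon^*=2Z^*$.

3) Changing to flows that attain $Z^*$ lowers $\beta(S)$ by at most $r(S)$ and leaves it at most $Z^*$.

4) A move replaces two balances by two numbers that lie between them and have the same sum. Convexity gives the monotonicity. An averaging move lowers $\Phi$ by $2\alpha(g-\alpha)\ge\alpha g$.
\end{proof}

A \emph{gap} is a pair $\sigma<\sigma'$ of consecutive distinct values among the balances. Its \emph{length} is $\sigma'-\sigma$, and its \emph{upper set} is $\{x:\beta_x\ge\sigma'\}$. In the next two propositions, $\Delta$ is the decrease of $\Phi$ during one round, and the other quantities in the statements refer to the start of that round.

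\begin{prop}\label{gap}
If the gaps have lengths $g_1,g_2,\dots$ and upper sets $S_1,S_2,\dots$, then
\[
\Delta\ \ge\ \sum_j\min\Big\{1,\frac{2r(S_j)}{g_j}\Big\}\,\frac{g_j^2-1}{2}.
\]
\end{prop}

\begin{proof}
Fix a gap $\sigma<\sigma'$ with length $g$ and upper set $S$, and an integer $\theta$ strictly inside it. We claim that $M(\theta)$ falls by at least
\[
c=\min\{\theta-\sigma,\ \sigma'-\theta,\ r(S)\}.
\]
Assume $c\ge1$, and let $A$ be the amount moved out of $S$ so far in the round. A move inside $S$, or inside its complement, does not widen the range of the balances on that side. By induction over the activations, as long as $A<c$, the balances in $S$ are at least $\theta+(c-A)$ and the others are at most $\theta-(c-A)$.

In this situation, activating a link with $x\in S$ and $y\notin S$ moves an amount $\alpha\ge\min\{r(x,y),c-A\}$ from $x$ to $y$. It lowers $M(\theta)$ by $\alpha$, by $\beta_x-\theta$, or by $\theta-\beta_y$, according as the two new balances straddle $\theta$, lie below it, or lie above it. The decrease is thus at least $\min\{\alpha,c-A\}$, and the claim follows if $A$ reaches $c$.

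If $A$ stayed below $c$, the first activation of each such link would move its whole initial residual capacity. This would give $A\ge r(S)\ge c$, a contradiction. The claim is proved.

Let $\mu$ be the least balance at the start of the round. Every integer $\beta\ge\mu$ satisfies
\[
(\beta-\mu)^2=(\beta-\mu)+2\sum_{\theta\in\mathbb Z,\ \theta>\mu}(\beta-\theta)^+ .
\]
As the balances sum to zero, $\Delta$ is twice the total decrease of the $M(\theta)$ with $\theta>\mu$. The chosen gap therefore contributes at least
\[
2\sum_{i=1}^{g-1}\min\{i,g-i,r(S)\}\ge2\min\Big\{1,\frac{2r(S)}g\Big\}\Big\lfloor\frac{g^2}4\Big\rfloor .
\]
Now use $\lfloor g^2/4\rfloor\ge(g^2-1)/4$ and sum over the gaps.
\end{proof}

\begin{prop}\label{spread}
Suppose that \eqref{cond} holds.
\begin{enumerate}
\item If $h\ge2N$, then $\Delta\ge3\Phi/(8N^2)$.
\item If $h\ge18n$, then $\Delta\ge h/24$.
\end{enumerate}
Consequently, $h<18n$ after $O(m^2\log(2U))$ rounds.
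\end{prop}

\begin{proof}
Here $Z^*=0$, so $r(S)\ge\beta(S)$ for all $S$. Also $\Phi\le Nh^2$, because the balances sum to zero.

1) Take a gap $\sigma<\sigma'$ with length $g$ and upper set $S$. Either $\sigma'\ge g/2$ or $\sigma\le-g/2$. Summing the balances over $S$ in the first case, and over its complement in the second, gives $\beta(S)\ge g/2$. There are fewer than $N$ gaps, and their lengths add up to $h$. By Proposition~\ref{gap} and the Cauchy--Schwarz inequality,
\[
\Delta\ge\frac12\Big(\frac{h^2}N-N\Big)\ge\frac{3h^2}{8N}\ge\frac{3\Phi}{8N^2}.
\]

2) Consider paths with positive residual capacities. The set $S$ reachable from a given vertex has $r(S)=0$, so $\beta(S)\le0$. Hence every vertex of positive balance reaches one of negative balance. The vertices that cannot reach a given vertex also form a set with $r(S)=0$, so every vertex of negative balance is reached from one of positive balance. Some vertex has $|\beta_x|\ge h/2$. There is therefore a simple residual path $x_0,\dots,x_p$ with $p\le2n$ and $\beta_{x_0}-\beta_{x_p}\ge h/2$.

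At the first activation of $\{x_j,x_{j+1}\}$ in the round, $r(x_j,x_{j+1})$ is still positive. Let $d_j$ be the value of $\lambda_{x_j}-\lambda_{x_{j+1}}$ just before that activation, and let $\Delta_j$ be the decrease of $\Phi$ in it. If $d_j\ge2$, the balances differ by at least $d_j$, so $\Delta_j\ge d_j$. In all cases $d_j\le1+\Delta_j$.

Let $V_x$ be the total amount of the averaging moves that involve $x$ in the round. The level of $x$ stays within $V_x$ of its initial value, and $\sum_xV_x\le\Delta$ by Proposition~\ref{basic}. Thus the initial levels satisfy
\[
\frac h4-\frac12\le\lambda_{x_0}-\lambda_{x_p}\le\sum_jd_j+2\sum_xV_x\le2n+3\Delta .
\]
So $\Delta\ge(h-9n)/12\ge h/24$.

For the last assertion, note that $\Phi\ge h^2/2\ge2m^2$ while $h\ge2N$. By part 1 and $\Phi\le16m^2U^2$, this lasts $O(N^2\log(2U))$ rounds. Afterwards $\sqrt\Phi<2N^{3/2}$. While $h\ge18n$, part 2 gives $\Delta\ge\sqrt{\Phi/N}/24$, so $\sqrt\Phi$ falls by at least $1/(48\sqrt N)$ per round. This lasts at most $96N^2$ rounds.
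\end{proof}

We turn to the marks. A vertex \emph{loses} a live mark when Step~1 or Step~2 makes it non-live. A \emph{cleanup} is an activation in which a vertex that has never fired loses a live mark. Only firing makes a non-live mark live, so an execution has at most $4m$ cleanups. It has none if all marks are initially closed.

Order the firings in time, breaking a tie within one activation arbitrarily. Call $y$ \emph{older} than $x$ if $x$ has fired and $y$ has not fired since the last firing of $x$. This relation is acyclic, and it is used only in the analysis. Two facts follow directly from Algorithm~\ref{alg1}.
\begin{enumerate}
\item[(F1)] Once a vertex has taken part in an activation, it always has a mark that is not closed.
\item[(F2)] If $y$ fires, then $s(y,x)=\new$ at the next activation of $\{x,y\}$, so Step~1 of that activation leaves $s(x,y)$ non-live.
\end{enumerate}

A \emph{quiet window} is a sequence of consecutive rounds with no averaging move and no cleanup. Fix one, and renumber its rounds $1,\dots,T$. During the window, the levels, the multiset of balances, and the flows on links between different levels are constant. In particular, a mark set to $\down$ in the window stays $\down$ until time $T$.

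Fix an integer $i$. Let $B$ be the set of vertices of level $i$, let $n_i=|B\cap\mathcal V|$, and put $K=2n_i+1$. A simple path inside $B$ has at most $K$ vertices. Call $x\in B$ \emph{idle} on $[a,b]$ if $\beta_x=2i$ throughout $[a,b]$ and $x$ does not fire in rounds $a+1,\dots,b$. An idle vertex takes part in no move, so the flows on its links are constant. We need a third fact.
\begin{enumerate}
\item[(F3)] If $x,y\in B$, $y$ is idle on $[a,b]$, and $r(x,y)>0$ there, then $x$ does not lose $s(x,y)$ in rounds $a+2,\dots,b$.
\end{enumerate}
Indeed, $s(y,x)\ne\new$ on $[a+1,b]$, so Step~1 makes a live $s(x,y)$ open. Step~2 closes it only if $\beta_x=2i+1$. But then a unit would move to $y$, which is idle.

\begin{prop}\label{age}
In a quiet window, let $0\le a\le T-2K$. If $x\in B$ does not fire in rounds $a+1,\dots,a+K$, then $x$ is idle on $[a+K,T-K]$.
\end{prop}

\begin{proof}
For $x\in B$, let $\rho(x)$ be the largest number of links on a path inside $B$ that starts at $x$ and in which each vertex is older, at time $a$, than its predecessor. Then $\rho(x)\le K-1$. We prove the following stronger statement by induction on $\rho=\rho(x)$: with $b=a+\rho+1$, if $x$ does not fire in rounds $a+1,\dots,b$, then $x$ is idle on $[b,T-\rho-1]$.

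Let $Y$ be the set of neighbors $y$ for which $s(x,y)$ is live at time $b$. We first show that none of these marks is lost in rounds $b+1,\dots,T-\rho$.

If $x$ has never fired up to time $b$, the first such loss would be a cleanup, which is excluded. Otherwise, the last firing of $x$ up to time $b$ took place by time $a$. For $y\in Y$, the mark $s(x,y)$ has been live ever since. It survived an activation in round $b$, so $y\in B$ and $r(x,y)>0$ at that activation. By (F2), $y$ did not fire between that firing of $x$ and time $b-1$. Hence $y$ is older than $x$ at time $a$, and $\rho(y)\le\rho-1$. (In particular, $Y$ is empty here if $\rho=0$.) By the induction hypothesis, $y$ is idle on $[b-1,T-\rho]$. Now (F3) shows that $s(x,y)$ is not lost in the stated rounds.

By (F1), some mark $s(x,y_0)$ is live or $\down$ at time $b$, and it remains so until time $T-\rho$. Therefore $x$ does not fire in rounds $b+1,\dots,T-\rho$. It also sends no unit in these rounds, because the sender in a swap loses a live mark.

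Suppose that $\beta_x$ is odd at some moment in $[b,T-\rho-1]$. A vertex with odd balance receives nothing in a swap. So $\beta_x$ is still odd at the next activation of $\{x,y_0\}$, which occurs by time $T-\rho$. If $s(x,y_0)$ is live, it is then lost. If it is $\down$, then $\beta_x-\beta_{y_0}\ge2$ and $r(x,y_0)>0$, so an averaging move occurs. Both are impossible, which completes the induction.
\end{proof}

\begin{prop}\label{quiet}
The length $T$ of a quiet window satisfies $T<7K^2$ in each of the following cases:
\begin{enumerate}
\item $Z^*=0$ and $\min_x\beta_x<2i<\max_x\beta_x$;
\item $i=0$ and $\gamma=Z-Z^*>0$.
\end{enumerate}
In the second case we also have $T<16nmU/\gamma$.
\end{prop}

\begin{proof}
Put $T'=T-K$ and $a_j=j(2K+1)$. Let $S_0$ be the set of vertices of level less than $i$. If $a_j\le T'$, obtain $S_{j+1}$ from $S_j$ by adding every $x$ that has $r(x,y)>0$ at time $a_j$ for some $y\in S_j$.

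\emph{The added vertices become idle.} We claim that, if $a_j\le T'$, every vertex of $S_j\setminus S_0$ lies in $B$ and is idle on $[a_j,T']$. Note that the claim for $j$ implies that the links between $S_j$ and its complement have constant flows on $[a_j,T']$.

The case $j=0$ is vacuous. Assume the claim for $j$, let $a_{j+1}\le T'$, and let $x\in S_{j+1}\setminus S_j$ be added because of $y\in S_j$. On $[a_j,T']$ we have $r(x,y)>0$ and $\beta_y\le2i$. If $\lambda_x>i$, round $a_j+1$ would contain an averaging move. Hence $x\in B$.

Next, $x$ fires at most once in the $2K$ rounds $a_j+2,\dots,a_{j+1}$. If $y\in S_0$, it does not fire at all, since $s(x,y)=\down$. If $y\notin S_0$, a firing makes $s(x,y)$ live, and by (F3) this mark is not lost. So $x$ does not fire in the first $K$ of these rounds, or it does not fire in the last $K$. Proposition~\ref{age} shows that $x$ is idle on $[a_{j+1},T']$, proving the claim.

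\emph{The sets keep growing.} Let $a_j\le T'$, and let $C_j$ be the complement of $S_j$. At time $a_j$, the set $C_j$ contains every vertex with balance above $2i$ and none with balance below $2i$. In case 1 this gives $\beta(C_j)>0$: sum the balances over $C_j$ if $i\ge0$, and over $S_j$ if $i<0$. In case 2 it gives $\beta(C_j)=Z$. By Proposition~\ref{basic}, $r(C_j)\ge1$ in case 1 and $r(C_j)\ge\gamma$ in case 2. Thus $S_{j+1}\ne S_j$.

\emph{They cannot grow for long.} For $j\ge1$, a vertex of $S_{j+1}\setminus S_j$ has a neighbor in $S_j\setminus S_{j-1}$, because the flows on its links to $S_{j-1}$ did not change between times $a_{j-1}$ and $a_j$. If $a_{K+1}\le T'$, following such neighbors back from $S_{K+1}\setminus S_K$ would give a simple path of $K+1$ vertices in $B$. This is impossible, so
\[
T<K+(K+1)(2K+1)\le7K^2 .
\]

In case 2, a link that contributes a positive amount to $r(C_j)$ at time $a_j$ has both ends in $S_{j+1}$. It therefore contributes for only one $j$, and it contributes at most $U$. Let $p=\lfloor2mU/\gamma\rfloor\ge1$. If $a_p\le T'$, summing over $j=0,\dots,p$ would give $(p+1)\gamma\le2mU$, which is false. Hence $T<K+p(2K+1)\le p(6n+4)\le16nmU/\gamma$.
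\end{proof}

In the next two proofs we group consecutive rounds into \emph{blocks}. A block ends with the first round that contains an averaging move or a cleanup. It is thus a quiet window, possibly empty, followed by one more round.

\begin{prop}\label{finish}
Suppose that \eqref{cond} holds. From any initial state, Algorithm~\ref{alg1} makes all balances zero within $O(n^2m\log n+m^2\log U)$ rounds, and the flows never change afterwards. If all marks are initially closed, the number of rounds is also $O(\mathcal DU^2nm\log(nU))$.
\end{prop}

\begin{proof}
By Proposition~\ref{spread}, and since $m\le n^2$, we may start with $h<18n$. As long as some balance is nonzero, $\min_x\beta_x<0<\max_x\beta_x$. The number of even integers strictly between these extremes is at least $\max\{1,(h-2)/2\}\ge h/4$. The levels partition the $n$ nodes, so one of these integers, $2i$, has $n_i\le4n/h$.

Let $\eta$ be a power of two with $2\le\eta<18n$, and consider the blocks that start with $\eta\le h<2\eta$. For each of them, the level just found has $K\le8n/\eta+1\le26n/\eta$. By Proposition~\ref{quiet}, the block has $O(n^2/\eta^2)$ rounds. In this range $\Phi<4N\eta^2$, so at most $2N\eta^2$ of these blocks contain an averaging move. Together they take $O(n^2N)$ rounds.

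There are $O(\log n)$ values of $\eta$. All other blocks contain a cleanup, so there are at most $4m$ of them, each with $O(n^2)$ rounds. This proves the first bound. When all balances are zero, Step~2 moves nothing.

Now let all marks be initially closed, so that there are no cleanups. Since $|\beta_x|\le\mathcal DU$, we have $\Phi\le2\mathcal DUZ$. Hence at most $2^{j+1}\mathcal DU$ blocks start with $2^j\le Z<2^{j+1}$. By the last assertion of Proposition~\ref{quiet} and $2^j\le2mU$, each has $O(nmU/2^j)$ rounds. Summing over the $O(\log(nU))$ values of $j$ gives the second bound.
\end{proof}

\begin{prop}\label{infeasible}
Whether or not \eqref{cond} holds, and from any initial state, Algorithm~\ref{alg1} reaches $Z=Z^*$ within $O(n^2m^4(n^2+\log U))$ rounds. From then on $\varepsilon=\varepsilon^*$.
\end{prop}

\begin{proof}
Choose \emph{real} link flows within the intervals that minimize $\Phi$. Let $\hat\beta$ be their balance vector, and put $\Gamma=\Phi-\|\hat\beta\|_2^2\ge0$. Optimality gives $\langle\hat\beta,\beta-\hat\beta\rangle\ge0$, and so
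\[
\|\beta-\hat\beta\|_2^2\le\Gamma\le2\langle\beta,\beta-\hat\beta\rangle .
\]

Let $L=16mnN$, and consider a round that starts with $\Gamma\ge4L^2$. Regard the change from the current flows to the minimizing ones as a flow in the residual directions. By the flow decomposition theorem \cite[Theorem~3.5]{AMO}, it is a sum of at most $N+2m\le4m$ flows on cycles and simple paths, where each path leads from a vertex with $\beta_x>\hat\beta_x$ to one with $\beta_x<\hat\beta_x$.

Let path $P$ carry $\alpha_P>0$, and let $d_P$ be the current balance of its first vertex minus that of its last. Then $\langle\beta,\beta-\hat\beta\rangle=\sum_P\alpha_Pd_P$ and $\alpha_P\le\|\beta-\hat\beta\|_\infty\le\sqrt\Gamma$. Some path therefore has $\alpha_Pd_P\ge\Gamma/(8m)$, and hence $d_P\ge\sqrt\Gamma/(8m)$.

On some link of this path, $\beta_x-\beta_y\ge d_P/(2n)$, while $r(x,y)\ge\alpha_P$. Between $\beta_y$ and $\beta_x$ there is a gap of length $g\ge d_P/(2nN)$, and its upper set $S$ has $r(S)\ge\alpha_P$. Thus $g\ge\sqrt\Gamma/L\ge2$ and $g\,r(S)\ge\Gamma/L$. Proposition~\ref{gap} yields
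\[
\Delta\ge\tfrac38\min\{g^2,\,2g\,r(S)\}\ge\frac{3\Gamma}{8L^2}.
\]

Initially $\Gamma\le16m^2U^2\le4L^2U^2$, so $\Gamma<4L^2$ after $O(L^2\log(2U))$ rounds. At most $2L^2$ averaging moves and $4m$ cleanups can follow. While $Z>Z^*$, each block has $O(n^2)$ rounds by Proposition~\ref{quiet}. Since $L=O(nm^2)$, the bound follows. Finally, $Z$ never increases, and $\varepsilon^*\le\varepsilon\le2Z^*=\varepsilon^*$ once $Z=Z^*$.
\end{proof}

\section{ROBUST IMPLEMENTATION WITH TIME DELAYS AND PACKET DROPS}\label{robust}

We now let the two ends of each edge $e$ simulate the vertex $e$ by passing its two marks back and forth. An alternating bit tells whose turn it is, and a timer screens out old packets.

\textbf{Initialization.} For each incident edge $e$, node $v$ stores its own flow value ($f_e$ or $f_e^{(p)}$), the mark $s(v,e)$, a copy of the two marks of $e$, one bit, and a timer in $\{0,\dots,2\tb\}$. Apart from the flow and the timer, this is seven bits. All values may be arbitrary. A state is \emph{standard} if all marks and copies are closed, all bits and timers are zero, and the channels are empty.

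\textbf{Iteration.} Each node runs Algorithm~\ref{alg2}. A packet consists of one flow value and five bits. It \emph{passes} at the tail if its alternating bit equals the tail's bit. It passes at the head if its alternating bit differs from the head's bit.

\begin{algorithm}
\caption{Robust Finite-Memory Balancing at Node $v$}\label{alg2}
\textbf{Input:} the limits of the incident edges, and $\tb$.

\textbf{Iteration:} at each step $k=0,1,\dots$:

1) On each incident edge, send the stored bit, flow value and copy of the two marks.

2) Process the incident edges $e$ one after another.
\begin{itemize}
\item If the timer is positive, decrease it by one.
\item Otherwise, if some packet arriving on $e$ at this step passes, \emph{accept} one such packet. Replace the copy of the marks of $e$ by the received marks, and compute $\beta_e$ from the stored and received flow values. Apply Algorithm~\ref{alg1} to link $\{v,e\}$, flip the bit, and set the timer to $2\tb$.
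\end{itemize}
3) Discard all other arriving packets.
\end{algorithm}

\subsection{Proof of Algorithm Completion}

We list the acceptances step by step, in any order consistent with the order used at each node. We say that the tail of an edge \emph{has the turn} if the two stored bits are equal, and that the head has it otherwise.

\begin{prop}\label{simulate}
From step $2\tb$ on, the acceptances on each edge alternate between its ends, and the list of all acceptances is an execution of Algorithm~\ref{alg1}. From a standard state this holds from step $0$.

Moreover, let $k\ge2\tb$ and $\kappa\ge0$. If, in each direction of an edge, some packet sent at steps $k+2\tb,\dots,k+2\tb+\kappa$ is not dropped, then the edge has an acceptance at one of the steps $k,\dots,k+3\tb+\kappa$.
\end{prop}

\begin{proof}
Let $v$ accept, at step $k\ge2\tb$, a packet that the other end $w$ sent at step $p\ge k-\tb$. We claim that $w$ accepts nothing on this edge at steps $p,\dots,k$.

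Otherwise, let $t$ be the first step in this range at which it does. Since $t\ge\tb$, the packet accepted by $w$ was really sent by $v$, at some step in $[t-\tb,t]\subseteq[k-2\tb,k]$. Because of its timer, $v$ accepted nothing on this edge at steps $k-2\tb,\dots,k-1$. So that packet carries the bit that $v$ uses in its test at step $k$. By the choice of $t$, the packet accepted by $v$ carries the bit that $w$ uses in its test at step $t$. The two tests thus compare the same pair of bits. One requires equality and the other inequality, a contradiction. From a standard state there are no initial packets, and the same argument applies to every $k\ge0$.

An accepted packet therefore shows the sender's current bit, flow value and copy of the marks, since these change only when the sender accepts on that edge. So only the end that has the turn can accept, and by flipping its bit it hands the turn over. Define the marks of vertex $e$ to be the copy held by the end that does not have the turn. Then an acceptance by $v$ on $e$ is exactly an activation of $\{v,e\}$.

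For the last assertion, suppose there is no acceptance in the stated steps. The end that has the turn has timer zero from step $k+2\tb$ on. One of the specified packets reaches it by step $k+3\tb+\kappa$ and passes, a contradiction.
\end{proof}

\begin{theorem}\label{main}
In the model of Section~\ref{prelim}, let all nodes run Algorithm~\ref{alg2} with the delay bound $\tb$. The following hold from some step $k_0$ on, always under (D1) and with probability one under (D2).
\begin{enumerate}
\item If \eqref{cond} holds, then from an arbitrary initial state the flows become constant, admissible, balanced and equal to the perceived flows. In this case let
\[
R=O(n^2m\log n+m^2\log U).
\]
From a standard state one may also take $R=O(\mathcal DU^2nm\log(nU))$.
\item If \eqref{cond} fails, then from an arbitrary initial state the total imbalance becomes and remains $\varepsilon^*$. In this case let
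\[
R=O(n^2m^4(n^2+\log U)).
\]
\end{enumerate}
Under (D1),
\[
k_0\le2\tb+2(3\tb+\kappa+1)R .
\]
Under (D2),
\[
\mathbb E[k_0]\le2\tb+4\Big(3\tb+1+\frac{\ln(8m)}{\ln(1/q)}\Big)R .
\]
\end{theorem}

\begin{proof}
By Propositions~\ref{finish}, \ref{infeasible} and \ref{simulate}, it suffices to bound the time needed for $R$ rounds. Note that, when all balances in $\mathcal H$ are zero, $f_e^{(p)}=f_e$ for every edge and $b_j=0$ for every node.

Divide the steps from $2\tb$ on into \emph{periods}, each made of two halves of $3\tb+\kappa+1$ steps. Call a period \emph{good} if the delivery hypothesis of Proposition~\ref{simulate} holds for every edge in both halves. In a good period each edge has at least two acceptances, and hence one at each end. Every good period therefore completes a round. Under (D1) all periods are good, which gives the first bound.

Under (D2), take $\kappa=\lfloor\ln(8m)/\ln(1/q)\rfloor$. A period fails to be good with probability at most $4mq^{\kappa+1}\le1/2$. Different periods depend on disjoint sets of drops, so they are independent. The expected number of periods needed to obtain $R$ good ones is at most $2R$. This gives the second bound, and shows that $k_0$ is almost surely finite.
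\end{proof}

\begin{remark}\label{notau}
In the two settings of \cite{RH}, the nodes need no extra knowledge. With drops only, $\tb=0$ and the timers disappear. With delays only, start from a standard state and omit the timers. Let each head send one packet at step $0$, and let each end send one packet in the step after each of its acceptances. A single packet then travels back and forth on each edge, so the acceptances form an execution of Algorithm~\ref{alg1}, and every $2(\tb+1)$ steps complete a round. Hence $k_0\le2(\tb+1)R$, although $\tb$ is unknown.
\end{remark}

\begin{remark}
Packets continue to be exchanged after balance is reached, as in the second algorithm of \cite{RH} but unlike the first. If \eqref{cond} fails, we claim only that the total imbalance settles; individual flows may keep changing.
\end{remark}

\section{COMPARISON WITH ROUND-ROBIN BALANCING}\label{compare}

On perfect links, both algorithms of \cite{RH} reduce to the following rule. Flows start at their lower limits, and each node fixes an arbitrary order of its incident edges. A node with positive balance goes through this order cyclically, raising outgoing flows and lowering incoming flows by one, until its balance is zero. It skips edges that are at the relevant limit, and next time it resumes after the last edge it changed.

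\begin{prop}\label{lower}
For each $n\ge3$ there is a strongly connected digraph with $n$ nodes, $U=2$ and initial total imbalance $2$, satisfying \eqref{cond}, with the following property. If the nodes choose their orders independently and uniformly at random, the round-robin rule takes at least $(3/2)^{n-2}$ iterations in expectation. In particular, some fixed orders require that many.
\end{prop}

\begin{proof}
For $1\le i<j\le n-1$, include an edge from $v_i$ to $v_j$ with interval $[1,2]$ and a reverse edge with interval $[1,1]$. Add an edge from $v_1$ to $v_n$ with interval $[1,2]$ and a reverse edge with interval $[2,2]$. Initially $b_1=1$, $b_n=-1$, and the other balances are zero. Raising the flow from $v_1$ to $v_n$ balances the digraph.

Until that flow is raised, exactly one node has a surplus, and each iteration passes it over one edge. Say that $v_i$ \emph{calls} $v_j$, where $i<j<n$, when it raises the flow to $v_j$. That edge is the \emph{exit edge} of the call, and the call ends when $v_j$ lowers it again. We count the whole run as one call of $v_1$, whose exit edge is the edge to $v_n$.

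By induction on the iterations, the raised edges form a path with increasing indices from $v_1$ to the node with the surplus. During a call, $v_i$ therefore scans its order from its current position up to the exit edge, and it calls each $v_j$, $i<j<n$, whose adjustable edge it meets on the way. By downward induction on $i$, every call ends. It follows that the sequence of calls received by $v_i$ is determined by the orders of $v_1,\dots,v_{i-1}$.

Condition on these orders, and fix a call of $v_i$ and an index $j$ with $i<j<n$. In the first call, the edge to $v_j$ precedes the exit edge with probability $1/2$. In a later call, it lies cyclically between the previous exit edge and the present one with probability $1/2$ if these differ, and it is certainly met if they coincide.

Let $c_j$ be the expected number of calls of $v_j$. Then $c_1=1$ and $c_j\ge\frac12\sum_{i<j}c_i$, so $\sum_{j<n}c_j\ge(3/2)^{n-2}$. Different calls end in different iterations, which proves the claim.
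\end{proof}

On these instances, with perfect links, Algorithm~\ref{alg2} needs $O(n^4\log n)$ steps from any initial state.

\section{CONCLUSIONS}\label{concl}

We showed that deterministic anonymous nodes, with memory per edge independent of the network size, can solve integer balancing under interval constraints in polynomial time. Given two-way communication and a bound on the delays, this holds from any initial state and under independent or bounded-burst packet drops, with time measured in expectation in the independent case. The round-robin algorithms of \cite{RH} can take exponential time.

It would be interesting to know whether the $O(n^2)$ time of push-relabel can be matched with such memory, and whether two-way communication can be dispensed with.

\end{document}
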